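# The Dimension-Free Exponent 1/2 Is Tight for Generalized Frank-Wolfe in Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen and Mazumdar proved an $\tilde{\mathcal O}(T^{-1/2})$ last-iterate rate for generalized Frank-Wolfe in smooth monotone variational inequality (MVI) problems, and left open whether this rate is tight. We show that it is tight up to a factor $T^{o(1)}$, however the algorithm is tuned. Fix a large horizon $T$, a Euclidean ball of sufficiently high dimension, and any continuous regularizers. Then there is one smooth monotone operator on which every choice of stepsizes in $[0,1]$ and nonnegative temperatures leaves a gap of at least $T^{-1/2-o(1)}$. This holds even if the parameters are chosen with full knowledge of the operator. The same bound holds for the residual of anchored gradient descent with nonnegative stepsizes, anchoring weights in $[0,1]$, and iterates confined to a fixed ball. In contrast, for affine operators with a solution well inside the ball, a linear cooling schedule achieves the rate $\mathcal O(T^{-1})$.

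## 1 Introduction

Given a compact convex set $\mathcal X\subseteq\mathbb R^d$ and a monotone operator $F$, the MVI problem asks for a point of $\mathcal X$ at which

$$\operatorname{Gap}(x)=\max_{s\in\mathcal X}\,(x-s)^\top F(x)$$

vanishes. Convex-concave saddle-point problems and equilibrium computation in monotone games are special cases.

The generalized Frank-Wolfe (FW) algorithm repeatedly averages the current point with a regularized best response to it. It stores one vector, uses no extrapolation, and reduces to smoothed fictitious play in matrix games. Chen and Mazumdar [5] showed that its last iterate has gap $\tilde{\mathcal O}(T^{-1/2})$. After their Lemma 4.1, they ask whether this rate is tight for FW-type algorithms.

There are reasons to suspect that it is not. Other first-order methods achieve $\mathcal O(T^{-1})$, so the obstacle cannot be a lack of information. In convex minimization, irregular stepsize schedules improve the exponent of plain gradient descent. Generalized FW has even more freedom, since it has a stepsize, a temperature, and a regularizer.

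In this paper, we show that this freedom accelerates the algorithm on a natural class of affine problems, but cannot improve its dimension-free worst-case exponent on smooth nonlinear problems.

### 1.1 Related Literature

**Lower Bounds for Gradient-Based Methods.** The closest lower bounds are those of Golowich et al. [8, 9]. They prove $\Omega(T^{-1/2})$ for linear iterative methods with stationary coefficients, using affine operators. These results do not cover time-varying or adaptive coefficients. For general first-order methods the optimal rate is $\Theta(T^{-1})$ [17], and it is attained by extragradient methods with Halpern-type anchoring [21, 3]; see also [6].

**Frank-Wolfe Methods.** For the unregularized algorithm, Hough [13] proved asymptotic convergence, and Harks [12] obtained rates on polytopes under additional assumptions. Exact fictitious play can converge at an arbitrarily slow polynomial rate [1]. Lower bounds for linear minimization oracles [14, 7] exploit the fact that the oracle returns extreme points, which a regularized response need not do.

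**Stepsize Schedules and Anchoring.** Long steps accelerate gradient descent in convex minimization [10, 2], and negative steps make gradient descent-ascent converge [20]. Anchored gradient descent without extrapolation achieves the exponent $1/2$ [19, 4]. We are not aware of an earlier lower bound that excludes its acceleration by a schedule.

**Techniques.** One part of our construction adapts the maximum-of-affine-functions instance of Nemirovski and Yudin [16], smoothed locally in the spirit of [11]. The other part relies on standard potential theory [18]. The reduction from arbitrary regularizers uses Milman's form of Dvoretzky's theorem [15].

### 1.2 Our Contributions

We construct a smooth monotone operator with the following property. No sequence of $T$ anchored gradient steps that stays in a fixed ball can reduce the residual below $T^{-1/2-o(1)}$ (Theorem 4.1). The statement concerns the set of reachable points. It therefore covers line search, adaptive rules, randomized rules, and schedules optimized for the instance.

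We deduce the same bound for generalized FW on a high-dimensional Euclidean ball, with arbitrary regularizers fixed in advance (Theorem 4.2). Together with [5], this determines the dimension-free iteration complexity of the algorithm as $\epsilon^{-2+o(1)}$.

We also show that affine operators with a solution well inside the ball admit the rate $\mathcal O(T^{-1})$ (Theorem 3.1). Within the class we study, a hard operator must therefore be nonlinear.

## 2 Problem Formulation

Norms are Euclidean, and $\mathcal X$ is the unit ball. Let $\mathcal F_d$ be the class of monotone operators $F:\mathbb R^d\to\mathbb R^d$ such that

* $F$ and its Jacobian are both $1$-Lipschitz, and
* $F(x^*)=0$ for some $x^*$ with $\|x^*\|\le 1/4$.

These operators satisfy Assumptions 4.1 and 4.2 of [5]. Taking $s=x^*-\frac34F(x)/\|F(x)\|$ and using monotonicity gives the first inequality in

$$\tfrac34\|F(x)\|\le \operatorname{Gap}(x)\le 2\|F(x)\|,\qquad x\in\mathcal X. \tag{1}$$

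We study the noiseless version of Algorithm 2 in [5], with every parameter allowed to vary.

---

**Algorithm 1** Generalized Frank-Wolfe

1. **Input:** $x_0\in\mathcal X$ and continuous regularizers $f_0,\dots,f_{T-1}:\mathcal X\to\mathbb R$
2. **for** $t=0,\dots,T-1$ **do**
3. $\quad$ Choose a stepsize $\alpha_t\in[0,1]$ and a temperature $\tau_t\ge0$
4. $\quad s_t\in\arg\min_{s\in\mathcal X}\{s^\top F(x_t)+\tau_tf_t(s)\}$
5. $\quad x_{t+1}=(1-\alpha_t)x_t+\alpha_ts_t$

---

Our analysis goes through the recursion

$$x_0=0,\qquad x_{t+1}=a_tx_t-\eta_tF(x_t),\qquad a_t\in[0,1],\quad \eta_t\ge0. \tag{2}$$

**Example 1: Radial Regularizers.** Suppose that $f_t(s)$ depends only on $\|s\|$. Then $s_t$ is a nonnegative multiple of $-F(x_t)$ whenever $F(x_t)\neq0$. Hence Algorithm 1, started at the origin, is an instance of (2).

**Example 2: Anchored Gradient Descent.** The update $x_{t+1}=x_t-\eta_tF(x_t)+\beta_t(x_0-x_t)$, with $x_0=0$ and $\beta_t\in[0,1]$, is (2) with $a_t=1-\beta_t$.

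Section 3 treats affine operators. Section 4 states the lower bounds, and Section 5 outlines the main proof. Complete proofs are in the appendices.

## 3 Warm-Up: Acceleration for Affine Operators

**Theorem 3.1.** *Let $F\in\mathcal F_d$ be affine. Run Algorithm 1 with $x_0=0$, $f_t(s)=\|s\|^2/2$, $\alpha_t=1$, and $\tau_t=6(T+1-t)/T$. Then $\operatorname{Gap}(x_T)\le 7/T$.*

The proof is in Appendix A. The schedule uses Horner's rule to evaluate a Taylor polynomial of the time-averaged flow $\dot x=-F(x)$. Its final steps can amplify a perturbation exponentially, and it succeeds through exact cancellation.

Showing that fast schedules are unstable is therefore not enough for a lower bound. One must also rule out cancellation, including cancellation prepared long in advance by an algorithm that knows $F$.

## 4 Lower Bounds for Monotone Variational Inequalities

For absolute constants $C_0$ and $T_0$, and for $T\geq T_0$, let

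$$\epsilon_T=T^{-1/2}\exp\big(-C_0(\log\log T)^2\big).$$

**Theorem 4.1.** *For every $T\ge T_0$, there exist $d\le T^6$ and $F\in\mathcal F_d$ with the following property. Every sequence of the form (2) with $\max_{t\le T}\|x_t\|\le2$ satisfies*

$$\min_{t\le T}\|F(x_t)\|\ge\epsilon_T .$$

The proof is in Appendix B. The operator is fixed before the coefficients are chosen. For Algorithm 1, the iterates are automatically bounded.

**Theorem 4.2.** *Let $T\ge T_0$. In each of the following cases, there exists $F\in\mathcal F_n$ on which every run of Algorithm 1 satisfies $\min_{t\le T}\operatorname{Gap}(x_t)\ge\epsilon_T/3$.*

1. *The dimension $n\le T^6$ is that of Theorem 4.1, $x_0=0$, and the regularizers are radial. In this case the regularizers may also be chosen after $F$.*
2. *The dimension satisfies $n\ge\exp(C_1T\log T)$ for an absolute constant $C_1$, and $x_0,f_0,\dots,f_{T-1}$ are arbitrary but fixed before $F$.*

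The proof is in Appendix C.

For the matching upper bound, take $f(s)=1-\sqrt{1-\|s\|^2}$, $\alpha_t=1/(t+1)$, and $\tau=\sqrt{\log T/T}$. Theorem 4.1 of [5] then gives $\operatorname{Gap}(x_T)=\mathcal O(\sqrt{\log T/T})$ on $\mathcal F_n$, uniformly in $n$.

**Corollary 4.2.1.** *With the best stepsizes, temperatures, and prescribed regularizers, the worst-case number of iterations that Algorithm 1 needs to reach gap $\epsilon$ on $\bigcup_n\mathcal F_n$ is $\epsilon^{-2+o(1)}$.*

## 5 Proof Sketch of Theorem 4.1

Define the *mass* $m_t$ by $m_0=0$ and $m_{t+1}=a_tm_t+\eta_t$. It is the total weight that $x_t$ places on past values of $F$. On our instance, a residual below $\epsilon_T$ requires the mass to climb well above $\sqrt T$. We show that this climb would take both few steps and many steps.

### 5.1 The Climb Takes Few Steps

The operator contains probe coordinates $z\mapsto\lambda z-\varphi$, with $\lambda$ ranging over a fine net of a complex half-disc. The nonlinear switch $\varphi$ turns on partway through the climb. The probe values at any time form a polynomial in $\lambda$, which is controlled on the half-disc because the iterates are bounded.

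The steps after the switch amplify imaginary $\lambda$ enormously. The polynomial present at the switch must therefore cancel the later input almost exactly. A gluing argument shows that it cannot then be small on the positive real axis.

However, each earlier step of the climb gave this polynomial a zero at $a_t/\eta_t$, and a bounded analytic function with many zeros is small. Applying this at $\mathcal O(\log\log T)$ scales shows that a climb by a factor $K$ contains at most about $K$ non-negligible steps in its lower part.

### 5.2 The Climb Takes Many Steps

The operator also contains delay blocks, whose coordinates can be activated only one at a time. Starting from a nearly empty block, a climb by a factor $R$ needs about $R^2$ steps.

The algorithm might have prepared a block during an earlier excursion. We therefore use one block to force $\prod_t a_t$ to be tiny, which empties a second block. The second block then requires far more than $K$ steps.

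## 6 Conclusion

Stepsizes, temperatures, and prescribed regularizers cannot improve the dimension-free exponent of generalized FW.

Our results have several limitations. The hard operator depends on the horizon, the constants are large, and we do not know whether the factor $\exp(-C_0(\log\log T)^2)$ can be removed. The theorems do not address other particular domains, such as the simplex with entropy. They also do not cover negative stepsizes or methods that store a second vector, such as Algorithm 3 of [5].

# Appendices

## A Proof of Theorem 3.1

Write $F(x)=A(x-x^*)$ and $D=T/6$. Monotonicity gives $\|e^{-rA}\|\le1$ for $r\ge0$. Define

$$E_0=e^{-DA},\qquad E_j=j\int_0^1(1-r)^{j-1}e^{-DrA}\,dr\quad(j\ge1),\qquad v_j=x^*-E_jx^*.$$

Then $\|E_j\|\le1$ and $\|v_j\|\le1/2$. Integration by parts gives $(D/j)AE_j=\mathrm{Id}-E_{j-1}$, that is,

$$v_{j-1}=-(D/j)F(v_j).$$

Consider the unprojected recursion $x_{t+1}=-F(x_t)/\tau_t$, where $1/\tau_t=D/(T+1-t)$. Since $F$ is $1$-Lipschitz,

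$$\|x_t-v_{T+1-t}\|\le P_t/2,\qquad P_t=\prod_{r<t}\tau_r^{-1}.$$

The sequence $\log P_t$ is convex, with $P_0=1$ and $P_T=D^T/(T+1)!\le(e/6)^T\le2^{-T}$. Hence $P_t\le1$ and $\|x_t\|\le1$ for all $t\le T$. The recursion therefore coincides with Algorithm 1. Finally,

$$\|F(x_T)\|\le\|v_0\|/D+2^{-T-1}\le 3/T+1/(4T),$$

and (1) completes the proof. $\square$

## B Proof of Theorem 4.1

Throughout, $T$ exceeds a sufficiently large absolute constant. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. Set

$$\ell=\lceil\log T\rceil,\quad I=200\lceil\log\ell\rceil,\quad K=\ell^I,\quad \mu=K^2\sqrt T,\quad \mu_i=\mu\ell^i,\quad M=\mu_I=K^3\sqrt T.$$

Since $K=\exp(\mathcal O((\log\log T)^2))$, every fixed power of $K$ is $T^{o(1)}$. It suffices to prove the theorem with $1/M$ in place of $\epsilon_T$.

### B.1 The Operator

The operator $F$ is the direct sum of the following blocks.

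**Delay Blocks.** There is one block for each pair of integers $(p,q)$ with $0\le p\le I$ and $1\le q\le I$. Put

$$G=1/\mu_p,\qquad k=\ell^{2q},\qquad \theta=\ell^{-1}k^{-3/2}.$$

For $u=(u^0,\dots,u^k)$, let

$$g(u)=G\max\{u^0+1/\ell,\ u^1-\theta,\ u^2-2\theta,\ \dots,\ u^k-k\theta,\ -2k\theta\}.$$

The block is $\nabla_u\mathbb E[g(u+\xi)]$. Here the coordinates of $\xi$ are independent, with a fixed smooth density rescaled to have support in $[-\theta/10,\theta/10]$.

The block is monotone because $g$ is convex. Its $j$-th coordinate is $G$ times the probability that the piece containing $u^j$ is maximal at $u+\xi$. In particular, its coordinates are nonnegative and sum to at most $G$. Also,

$$\|u\|\le 1/(4\ell)\quad\Longrightarrow\quad\text{the block equals }(G,0,\dots,0). \tag{3}$$

Its first and second partial derivatives are at most $CG/\theta^2$ in absolute value. Since $k\le K^2$, $\theta\ge K^{-4}$, and $G\le T^{-1/2}$, the block and its Jacobian are $1$-Lipschitz. The block vanishes at $-(1/\ell+3k\theta,3k\theta,\dots,3k\theta)$, a point of norm at most $6/\ell$.

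**The Probe Block.** Let $\sigma=T^{-3}$ and

$$\mathbb D=\{\lambda\in\mathbb C:\operatorname{Re}\lambda\ge0,\ |\lambda|\le1/2\}.$$

Choose a $1/(8T^2)$-net $\mathcal N\subset\mathbb D$ of size $\mathcal O(T^4)$ whose points have real part at least $\sigma$. Let $\mathcal V=\{1/3+j/(10T):0\le j\le2T\}$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$.

The coordinates of the block are $y\in\mathbb R$, $w_i\in\mathbb R$, and $z_{i,\nu,\lambda}\in\mathbb C\cong\mathbb R^2$, for $1\le i\le I$, $\nu\in\mathcal V$, and $\lambda\in\mathcal N$. With $(\gamma_1,\gamma_2,\gamma_3)=(T^{-10},T^{-30},T^{-80})$, the corresponding components of $F$ are

$$\begin{aligned}
&\sigma y-\gamma_1,\\
&\sigma w_i-\gamma_2\,\chi(y/\gamma_1-2\mu_i),\\
&\lambda z_{i,\nu,\lambda}-\gamma_3\,\chi\big(T(w_i/\gamma_2-\nu y/\gamma_1)\big).
\end{aligned}$$

The total dimension of all blocks is at most $T^6$.

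The linear part of the probe block is $\sigma$-strongly monotone and has norm at most $1/2$. Each nonlinear term depends on at most two variables and has first and second derivatives of size $\mathcal O(T^{-10})$. So the nonlinear part and its Jacobian are $\sigma$-Lipschitz. The block is therefore monotone, and it and its Jacobian are $1$-Lipschitz.

Solving the three equations in order gives a zero whose coordinates have modulus at most $T^{-7}$. Combining the zeros of all blocks gives $\|x^*\|\le 6(I+1)/\ell+T^{-4}\le1/4$. Thus $F\in\mathcal F_d$.

### B.2 The Mass Cannot Grow Quickly

Fix a sequence (2) with $\|x_t\|\le2$ for $t\le T$. Let $m_0=0$ and $m_{t+1}=a_tm_t+\eta_t$. By induction,

$$v_0=0,\quad v_{t+1}=a_tv_t+\eta_tg_t\quad\Longrightarrow\quad\|v_t\|\le m_t\max_{r<t}\|g_r\|. \tag{4}$$

In particular, the component $u_t$ of $x_t$ in a delay block satisfies $\|u_t\|\le Gm_t$.

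**Lemma B.1.** *Consider the block $(p,q)$ and times $s<t\le T$. Suppose that $m_t-m_s\ge5\mu_{p+q}$ and*

$$\|(u_s^1,\dots,u_s^k)\|\le\ell^{-2q-1}/20. \tag{5}$$

*Then $\sum_{r=s}^{t-1}\min\{1,10G\eta_r/\theta\}\ge k/2$. Moreover, (5) holds whenever $m_s\le\mu_{p-2q-2}$.*

*Proof.* The last statement follows from $\|u_s\|\le Gm_s$.

Call $j\in\{1,\dots,k\}$ *good* if $|u_s^j|\le\theta/10$. The right side of (5) equals $\theta\sqrt k/20$, so at least $3k/4$ indices are good.

Let $D_j(r)$ be the sum, over $s\le r'<r$, of $\eta_{r'}$ times the $j$-th coordinate of the block at $u_{r'}$. Call a good index *intact* at time $r$ if $D_j(r)<\theta/10$. An intact index has $u_r^j\in[-\theta/5,\theta/10]$.

If $j<j'$ are both intact, then piece $j$ exceeds piece $j'$ at $u_r+\xi$ for every $\xi$ in the support. Hence the block is nonzero in at most one intact coordinate. It follows that step $r$ increases

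$$\sum_{j\text{ good}}\min\{1,10D_j/\theta\}$$

by at most $\min\{1,10G\eta_r/\theta\}$.

Suppose that the conclusion fails. Then some index is intact at every time in $[s,t)$. Its piece exceeds the constant piece $-2k\theta$, so the coordinates of the block sum to exactly $G$. With $P=\prod_{r=s}^{t-1}a_r$, we obtain

$$G(m_t-Pm_s)=P\sum_{j=0}^ku_s^j-\sum_{j=0}^ku_t^j\le4\sqrt{k+1}<5\sqrt k.$$

Since $\sqrt k/G=\mu_{p+q}$, this contradicts the hypothesis. $\square$

Apply the lemma to the block $(i+4,1)$, where $0\le i\le I-6$. For $s<t$, it gives

$$m_s\le\mu_i,\quad m_t\ge\mu_{i+6}\quad\Longrightarrow\quad\sum_{r=s}^{t-1}\min\{1,\eta_r/\mu\}\ge\ell^2/20. \tag{6}$$

A single step contributes at most $1$ to this sum, so

$$m_s\le\mu_i\quad\Longrightarrow\quad m_{s+1}<\mu_{i+6}. \tag{7}$$

If $m_t<\mu_{I-6}$ for all $t\le T$, then (3) for the block $(I,1)$ gives $\|F(x_t)\|\ge1/M$, and the theorem follows. **From now on, assume otherwise.** We will derive a contradiction.

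Let $T'$ be the first time at which $m_{T'}\ge\mu_{I-6}$. By (7), $m_t\le M$ for $t\le T'$, and hence $\eta_t\le M$ for $t<T'$.

Let $t_0$ be the last time before $T'$ with $m_{t_0}\le\mu$. For $1\le i\le I-6$, let $t_i$ be the first time after $t_0$ with $m_{t_i}\ge\mu_i$. Then $m_t>\mu$ on $(t_0,T']$, and $m_{t_i}<\mu_{i+6}$.

For $t_0<t<T'$ we have $(a_t,\eta_t)\ne(0,0)$, and we define $h_t=\eta_t/a_t\in[0,\infty]$.

### B.3 Two Lemmas from Complex Analysis

We use the two-constants theorem [18] in the following form. Let $U$ be a bounded domain, let $S\subset U$ be a closed disc or a nondegenerate segment, and let $S'\subset U$ be compact. Then there is $\kappa\in(0,1]$ such that

$$\sup_{S'}|f|\le(\sup_S|f|)^\kappa$$

for every analytic $f$ with $|f|\le1$ on $U$. Below, $\mathrm i$ denotes the imaginary unit.

**Lemma B.2.** *Let $z$ be analytic near $Q^+=\{\operatorname{Re}\lambda\ge0,\ |\lambda|\le4\}$, and let $H$ be analytic near $Q^-=\{\operatorname{Re}\lambda\le0,\ 1\le|\lambda|\le4\}$. Suppose that they are bounded by $1$ on these sets. If $|z|\le\delta$ on $[1,2]$ and $|z+H|\le\delta$ on $[\mathrm i,3\mathrm i]$, then $|H(-2)|\le C\delta^{c}$.*

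*Proof.* We may assume that $\delta\le1$. Let $\Gamma^+$ and $\Gamma^-$ be the right and left halves of the positively oriented circle $|\xi-2\mathrm i|=1$. The function

$$\Phi(\lambda)=\frac1{2\pi\mathrm i}\int_{\Gamma^+}\frac{z(\xi)\,d\xi}{\xi-\lambda}-\frac1{2\pi\mathrm i}\int_{\Gamma^-}\frac{H(\xi)\,d\xi}{\xi-\lambda}$$

is analytic and bounded by $2$ on the disc $|\lambda-2\mathrm i|<1/2$.

Let $S^\pm$ be the closed discs of radius $1/8$ centered at $2\mathrm i\pm1/4$. Close both arcs along the diameter $[\mathrm i,3\mathrm i]$ and apply Cauchy's formula. The two integrals along the diameter combine into one with numerator $z+H$. Therefore

$$|\Phi-z|\le3\delta\ \text{ on }S^+,\qquad|\Phi+H|\le3\delta\ \text{ on }S^-.$$

Now apply the two-constants theorem three times: to $z$ from $[1,2]$ to $S^+$, to $\Phi/2$ from $S^+$ to $S^-$, and to $H$ from $S^-$ to $\{-2\}$. $\square$

**Lemma B.3.** *Let $z$ be a polynomial bounded by $B$ on $\Omega=\operatorname{int}\mathbb D\cup\{|\lambda|<1/(2M)\}$. Let $\Lambda\in[1/M,1/8]$ and $\lambda_*\in[\Lambda,2\Lambda]$. If $r_1,\dots,r_n\in[0,2\Lambda]$ are zeros of $z$, listed up to multiplicity, then*

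$$\log|z(\lambda_*)|\le\log B-\frac c\Lambda\sum_{j}\max\{r_j,1/M\}.$$

*Proof.* Let $\mathfrak g$ be the Green function of $\Omega$ with pole $\lambda_*$. The maximum principle and the symmetry of Green functions give

$$\log|z(\lambda_*)|\le\log B-\sum_j\mathfrak g(r_j).$$

The domain $\Omega$ contains the open disc with center $2\Lambda$ and radius $2\Lambda$. For $r\in(0,2\Lambda]$, put $v=r/(2\Lambda)-1$ and $v_*=\lambda_*/(2\Lambda)-1\in[-1/2,0]$. Comparison with the Green function of this disc gives

$$\mathfrak g(r)\ge\log\left|\frac{1-vv_*}{v-v_*}\right|\ge\frac{(1-v^2)(1-v_*^2)}{2(1-vv_*)^2}\ge\frac{3r}{16\Lambda}.$$

For $0\le r\le1/(4M)$, Harnack's inequality on $|\lambda|<1/(2M)$ gives $\mathfrak g(r)\ge\mathfrak g(1/(4M))/9$. The two estimates prove the lemma. $\square$

### B.4 The Probes Limit the Number of Steps

For a sequence $\varphi=(\varphi_t)$ in $[0,1]$, define polynomials of degree at most $T$ by

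$$Z_0^\varphi=0,\qquad Z^\varphi_{t+1}(\lambda)=(a_t-\eta_t\lambda)Z^\varphi_t(\lambda)+\eta_t\varphi_t.$$

Apply (4) with $g_t=\varphi_t-\lambda Z_t^\varphi(\lambda)$. By induction, for $t\le T'$ and $|\lambda|\le1/(2M)$,

$$|Z_t^\varphi(\lambda)|\le2M,\qquad|Z^\varphi_t(\lambda)-Z^\varphi_t(0)|\le2|\lambda|M^2. \tag{8}$$

Fix $1\le i\le I-14$ and $\nu\in\mathcal V$. Write $\mathbf 1$ for the constant sequence, so that $Z_t^{\mathbf 1}(0)=m_t$. Set

$$b_t=\chi\big(Z_t^{\mathbf 1}(\sigma)-2\mu_i\big),\qquad\varphi_t=\chi\big(T(Z_t^b(\sigma)-\nu Z_t^{\mathbf 1}(\sigma))\big).$$

The coordinates $y$, $w_i$, and $z_{i,\nu,\lambda}$ of $x_t$ are then $\gamma_1Z_t^{\mathbf 1}(\sigma)$, $\gamma_2Z_t^b(\sigma)$, and $\gamma_3Z_t^\varphi(\lambda)$. In particular, $|Z_t^\varphi|\le2/\gamma_3$ on $\mathcal N$.

Every point of $\mathbb D$ lies on a segment of length at least $1/2$ inside $\mathbb D$. Markov's polynomial inequality thus gives $\sup_{\mathbb D}|Z'|\le4T^2\sup_{\mathbb D}|Z|$ for every polynomial $Z$ of degree at most $T$. Since $\mathbb D$ is convex, this implies $\sup_{\mathbb D}|Z|\le2\max_{\mathcal N}|Z|$. Together with (8), we obtain

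$$|Z_t^\varphi|\le T^C\quad\text{on }\overline\Omega,\qquad t\le T'. \tag{9}$$

**Lemma B.4.** *For each $1\le i\le I-14$, one can choose $\nu\in\mathcal V$ and a time $e_i\in(t_i,t_{i+8}]$ such that:*

1. *$\varphi_t=0$ for $t_1\le t<e_i$, and $\varphi_{e_i}=1$.*
2. *If $t_1\le t<T'$ and $\eta_t<T^{-2}$, then $\varphi_{t+1}=\varphi_t$.*

*Proof.* Let $W_t=Z_t^b(0)$, and let $\rho_t=W_t/m_t\in[0,1]$ for $t_1\le t\le T'$. These numbers do not depend on $\nu$. Each $\rho_t$ is at distance less than $1/(20T)$ from at most one point of $\mathcal V$. Choose $\nu\in\mathcal V$ at distance at least $1/(20T)$ from all of them.

Then $T|W_t-\nu m_t|\ge\mu/20$. By (8), $\varphi_t=1$ if $\rho_t>\nu$ and $\varphi_t=0$ if $\rho_t<\nu$. Also,

$$\rho_{t+1}-\rho_t=\eta_t(b_t-\rho_t)/m_{t+1},$$

which proves the second claim.

On $[t_0,t_i)$ we have $m_t<\mu_i$, so $b_t=0$ by (8). Hence $W_{t_1}\le W_{t_0}\le\mu$, and $\rho_t\le\rho_{t_1}\le1/\ell$ on $[t_1,t_i]$. Thus $\varphi_t=0$ on this interval.

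Next, $m_t-W_t$ does not increase at a step with $b_t=1$. If $b_t<1$, then $m_t\le\mu_{i+1}$, and (7) gives $m_{t+1}<\mu_{i+7}$. So $m_t-W_t\le\mu_{i+7}$ for all $t\le T'$. Consequently $\rho_{t_{i+8}}\ge1-1/\ell$ and $\varphi_{t_{i+8}}=1$.

Take $e_i$ to be the first time after $t_1$ at which $\varphi_t=1$. $\square$

Define the window $\mathcal W_i=[t_1,e_i)$, which contains $[t_1,t_i)$.

**Lemma B.5.** *Let $1\le i\le I-34$ and $\Lambda\in[5/\mu,1/8]$. Suppose that*

$$\min\Bigg\{\frac T{(\mu\Lambda)^2},\ \frac1\mu\sum_{t\in\mathcal W_{i+20}:\ h_t<1/\Lambda}h_t\Bigg\}\le\ell. \tag{10}$$

*Then*

$$\sum_{t\in\mathcal W_i:\ h_t\ge1/(2\Lambda)}\frac1{\min\{h_t,M\}}\le C\ell\Lambda. \tag{11}$$

*If $\Lambda=1/8$, then also*

$$\sum_{t\in\mathcal W_i:\ h_t<4}h_t\le C\ell\,\big(1+\#\{t\in\mathcal W_i:h_t\ge4\}\big). \tag{12}$$

*Proof.* Take $\varphi$ from Lemma B.4, and put $s=e_i$ and $s'=t_{i+20}$. Define

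$$R_t(\lambda)=\prod_{r=s}^{t-1}(a_r-\eta_r\lambda),\qquad z=Z_s^\varphi,\qquad H=\sum_{t=s}^{s'-1}\frac{\eta_t\varphi_t}{R_{t+1}}.$$

Unrolling the recursion gives

$$z+H=Z_{s'}^\varphi/R_{s'}. \tag{13}$$

*Step 1: amplification.* Let $\operatorname{Re}\lambda\le0$ and $|\lambda|\ge\Lambda$. Then $|a_r-\eta_r\lambda|\ge(a_r^2+\eta_r^2\Lambda^2)^{1/2}$. The quantity

$$\log\frac{a_r+2\eta_r/\mu}{(a_r^2+\eta_r^2\Lambda^2)^{1/2}}$$

has three upper bounds:

* It is at most $2/(\mu\Lambda)^2$, by the Cauchy-Schwarz inequality.
* It is at most $2h_r/\mu$, since the denominator is at least $a_r$.
* It is at most $0$ when $h_r\ge1/\Lambda$, since then $(a_r+0.4\,\eta_r\Lambda)^2\le a_r^2+\eta_r^2\Lambda^2$.

By (10), its sum over any subinterval of $[s,s')$ is at most $2\ell$. Since $m_r>\mu$, we also have

$$a_r+\frac{2\eta_r}\mu=\Big(a_r+\frac{\eta_r}\mu\Big)\Big(1+\frac{\eta_r}{a_r\mu+\eta_r}\Big)\ge\frac{m_{r+1}}{m_r}\exp\Big(\tfrac13\min\{1,\eta_r/\mu\}\Big).$$

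Multiplying these inequalities gives, for $s\le t\le s'$,

$$|R_t(\lambda)|\ge\frac{e^{-2\ell}}K\exp\Big(\tfrac13\sum_{r=s}^{t-1}\min\{1,\eta_r/\mu\}\Big).$$

Thus $|H|\le T^C$ on $\Lambda Q^-$. Since $m_s<\mu_{i+14}$, we may apply (6) to $[s,s')$. With (9) and (13), this yields

$$|z+H|\le T^Ce^{-\ell^2/60}\quad\text{on }[\mathrm i\Lambda,3\mathrm i\Lambda].$$

*Step 2: $z$ is not small.* By (6), there is a first time $t\in[s,s')$ with $\eta_t\ge T^{-2}$. Lemma B.4 gives $\varphi_t=1$. Also,

$$R_{t+1}(-2\Lambda)\le(1+T^{-2})^T(1+M)\le T.$$

All terms of $H(-2\Lambda)$ are nonnegative, so $H(-2\Lambda)\ge T^{-3}$.

Apply Lemma B.2 to $z(\Lambda\,\cdot)/T^C$ and $H(\Lambda\,\cdot)/T^C$. Since $e^{-\ell^2/60}$ is smaller than every fixed power of $1/T$, there must be a point $\lambda_*\in[\Lambda,2\Lambda]$ with

$$|z(\lambda_*)|\ge T^{-C}. \tag{14}$$

*Step 3: counting zeros.* Because $\varphi$ vanishes on $\mathcal W_i$,

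$$z(\lambda)=Z_{t_1}^\varphi(\lambda)\prod_{t\in\mathcal W_i}(a_t-\eta_t\lambda).$$

Each step with $h_t\ge1/(2\Lambda)$ contributes a zero at $1/h_t\in[0,2\Lambda]$. Lemma B.3, (9), and (14) now give (11).

If $\Lambda=1/8$, then $\lambda_*\in[1/8,1/4]$. At this point, a factor with $h_t<4$ has modulus at most $e^{-h_t/8}$, and every other factor has modulus at most $T$. Combining this with (9) and (14) gives (12). $\square$

### B.5 Completing the Proof

**Step 1: The Shortest Steps.** Let $i_0=I-34$. Condition (10) holds for $\Lambda=1/8$ and for $\Lambda=K^{-2}$, because $T/(\mu\Lambda)^2\le1$ in both cases. By (11), the window $\mathcal W_{i_0}$ contains

* at most $C\ell K^2$ steps with $4\le h_t<K^2$, and
* at most $C\ell M/K^2=C\ell\mu/K$ steps with $h_t\ge K^2$.

By (12),

$$\sum_{t\in\mathcal W_{i_0}:\ h_t<K^2}h_t\le C\ell^2(K^2+\mu/K)+C\ell K^4\le\mu.$$

**Step 2: Induction on Scales.** Let $\omega_j=T^{(2/3)^j/2}$, $\Lambda_j=\omega_j/\mu$, and $i_j=i_0-20j$. Let $j_*$ be the first index with $\omega_{j_*}<\ell^4$. Then $j_*\le3\log\ell$ and $\omega_{j_*}\ge\ell^{8/3}\ge5$. We claim that

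$$\sum_{t\in\mathcal W_{i_j}:\ h_t<1/\Lambda_j}h_t\le(j+1)\mu,\qquad0\le j\le j_*. \tag{15}$$

The case $j=0$ is Step 1. Suppose that (15) holds for some $j<j_*$. Then Lemma B.5 applies with $(i,\Lambda)=(i_{j+1},\Lambda_j)$. For $h<1/\Lambda_{j+1}$ we have $h\le\Lambda_{j+1}^{-2}/h$ and $h\le M$. Hence (11) gives

$$\sum_{t\in\mathcal W_{i_{j+1}}:\ 1/\Lambda_j\le h_t<1/\Lambda_{j+1}}h_t\le\frac{C\ell\Lambda_j}{\Lambda_{j+1}^2}=C\ell\mu\,\omega_j^{-1/3}\le\mu.$$

Since $\mathcal W_{i_{j+1}}\subset\mathcal W_{i_j}$, this proves (15) for $j+1$.

**Step 3: Counting All Steps.** Let $J=i_{j_*}-20$, so that $J\ge2I/3$. By (15), Lemma B.5 applies with $i=J$ and every $\Lambda\in[\Lambda_{j_*},1/8]$.

Using the powers of two in this range, we find at most $C\ell^2$ steps in $\mathcal W_J$ with $4\le h_t<1/(2\Lambda_{j_*})$. For the longer steps we use $\Lambda=\Lambda_{j_*}\le\ell^4/\mu$. Together, for every $L\ge\mu$,

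$$\#\{t\in\mathcal W_J:\ h_t\ge4,\ \min\{h_t,M\}\le L\}\le\ell^6L/\mu. \tag{16}$$

Taking $L=M$ shows that **at most $\ell^6K$ steps of $\mathcal W_J$ have $h_t\ge4$**.

By (12) and $\eta_t\le h_t$, the remaining steps have $\sum\eta_t\le\ell^8K$. Every delay block has $G/\theta\le K^4/\mu$. So on any subinterval of $\mathcal W_J$, these remaining steps contribute at most $1$ to the sum in Lemma B.1.

**Step 4: The Iteration Forgets.** Apply Lemma B.1 to the block $(59,25)$ on $[t_1,t_{85})$. This is valid because $m_{t_1}<\mu_7$. The interval therefore contains at least $\ell^{50}/2-1$ steps with $h_t\ge4$.

By (16), at most $\ell^{49}$ of them have $h_t\le\mu_{43}$. So at least $\ell^{50}/4$ steps have $h_t>\mu_{43}$. Each of these has $a_t\le1/2$ or $\eta_t\ge\mu_{43}/2$. Summing over $[t_1,t_{85})$ gives

$$\sum(1-a_t)+\frac1{\mu_{85}}\sum\eta_t\ge\frac{\ell^8}8.$$

On the other hand, the recursion for the mass gives

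$$\sum\eta_t=m_{t_{85}}-m_{t_1}+\sum(1-a_t)m_t\le\mu_{91}+\mu_{85}\sum(1-a_t).$$

Hence $2\sum(1-a_t)\ge\ell^8/8-\ell^6$, and so

$$\prod_{t=t_1}^{t_{85}-1}a_t\le1/T. \tag{17}$$

**Step 5: The Contradiction.** Consider the block $(87,J-88)$. On $[t_1,t_{85})$, its state satisfies $\|u_t\|\le\mu_{85}/\mu_{87}=\ell^{-2}$. By (3), each step in this interval simply multiplies $u^1,\dots,u^k$ by $a_t$. By (17), these coordinates have norm at most $1/T$ at time $t_{85}$, so (5) holds there.

Moreover, $m_{t_J}-m_{t_{85}}\ge\mu_J-\mu_{91}\ge5\mu_{J-1}$. Lemma B.1 on $[t_{85},t_J)$ and Step 3 now give

$$\tfrac12\ell^{2J-176}\le\ell^6K+1=\ell^{I+6}+1.$$

This is impossible for large $T$, because $J\ge2I/3$ and $I\to\infty$. $\square$

## C Proof of Theorem 4.2

Theorem 4.1 also applies to sequences shorter than $T$, since they can be extended by steps with $(a_t,\eta_t)=(1,0)$. In the first case of Theorem 4.2, induction and Example 1 therefore show that every run has the form (2) and satisfies $\|F(x_t)\|\ge\epsilon_T$. The claim follows from (1).

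For the second case, we use the following standard consequence of concentration on the sphere [15]. Take $N$ functions that are $1$-Lipschitz on the unit sphere of $\mathbb R^n$, and let $\beta\in(0,1)$. If

$$n\ge C\beta^{-2}\big(d\log(2/\beta)+\log N\big),$$

then there is a $d$-dimensional subspace on whose unit sphere each function is within $\beta$ of its mean over the whole sphere.

**Lemma C.1.** *Let $\delta\in(0,1)$ and $n\ge Cd\,\delta^{-4}\log(2T/\delta)$. Given $x_0$ and $f_0,\dots,f_{T-1}$, there is a $d$-dimensional subspace $E\perp x_0$, with orthogonal projection $P$, that has the following property. For every $t<T$, $\tau\ge0$, and $g\in E\setminus\{0\}$, each minimizer $s$ of $s^\top g+\tau f_t(s)$ over $\mathcal X$ satisfies*

$$\big\|Ps+\rho\,g/\|g\|\big\|\le\delta\quad\text{for some }\rho\in[0,1].$$

*Proof.* For $\tau=0$, the minimizer is $-g/\|g\|$. For $\tau>0$, let $\beta=\delta^2/25$, and work in a hyperplane orthogonal to $x_0$.

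For $f=f_t$, define $f^*(v)=\max_{s\in\mathcal X}\{v^\top s-f(s)\}$. This function is convex and $1$-Lipschitz. For unit vectors $v$, put

$$\psi_r(v)=\frac{f^*(rv)-f^*(0)}r.$$

Each $\psi_r$ is $1$-Lipschitz, and $\psi_r(v)$ is nondecreasing in $r$. Extend the definition to $r\in\{0,\infty\}$ by taking limits. The spherical mean of $\psi_r$ is continuous and nondecreasing in $r$. By convexity, it lies in $[0,1]$.

Choose at most $2+1/\beta$ radii, including $0$ and $\infty$, whose consecutive means differ by at most $\beta$. Apply the concentration statement to the corresponding functions, for all $t$ at once, to obtain $E$. By monotonicity in $r$, every $\psi_r$ is at least $-\beta$ and has oscillation at most $3\beta$ on the unit sphere of $E$.

Now let $v=-g/\|g\|$ and $r=\|g\|/\tau$, so that $s\in\partial f^*(rv)$. Write $Ps=\rho'v+w$ with $w\perp v$. The subgradient inequality at $0$ gives $\rho'\ge\psi_r(v)\ge-\beta$. If $w\ne0$, the same inequality at the point $r\big(\sqrt{1-\beta}\,v+\sqrt\beta\,w/\|w\|\big)$ gives

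$$3\beta\ge\sqrt\beta\,\|w\|-\beta.$$

Hence $\|w\|\le4\sqrt\beta$. With $\rho=\max\{\rho',0\}$, the error is at most $5\sqrt\beta=\delta$. $\square$

Write $\epsilon=\epsilon_T$, and take $\delta=(2+2/\epsilon)^{-T-1}$. The dimension required by Lemma C.1 is then $\exp(\mathcal O(T\log T))$. Identify $E$ with $\mathbb R^d$, let $F_0$ be the operator of Theorem 4.1, and set $F(x)=F_0(Px)$. Then $F\in\mathcal F_n$.

For any run of Algorithm 1, put $v_t=Px_t$, so that $v_0=0$. We construct inductively a sequence $\bar v_t$ of the form (2) for $F_0$ such that

$$\|v_t-\bar v_t\|\le\delta(2+2/\epsilon)^t\le\epsilon/2,\qquad t\le T. \tag{18}$$

Suppose that this has been done up to time $t$. Then $\|\bar v_r\|\le2$ for $r\le t$, so Theorem 4.1 gives $\|F_0(\bar v_t)\|\ge\epsilon$. Hence $\|F_0(v_t)\|\ge\epsilon/2$.

If $t<T$, Lemma C.1 gives

$$v_{t+1}=(1-\alpha_t)v_t-\eta_tF_0(v_t)+\xi_t,\qquad0\le\eta_t\le2/\epsilon,\quad\|\xi_t\|\le\delta.$$

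Define $\bar v_{t+1}=(1-\alpha_t)\bar v_t-\eta_tF_0(\bar v_t)$. Then

$$\|v_{t+1}-\bar v_{t+1}\|\le(1+2/\epsilon)\|v_t-\bar v_t\|+\delta,$$

which proves (18) at time $t+1$.

Thus $\|F(x_t)\|\ge\epsilon/2$ for all $t\le T$, and (1) gives $\operatorname{Gap}(x_t)\ge3\epsilon/8\ge\epsilon_T/3$. $\square$
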